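# The Limits of Bottom-Up Decision Tree Pruning with Complexity Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Mansour prune a decision tree in one bottom-up pass, deleting a subtree unless its advantage over a leaf on the training sample exceeds a complexity penalty. With $m$ examples, their error exceeds that of the optimal pruning by at most about $\ell\sqrt{s/m}$, where $s$ and $\ell$ are the size and depth of that pruning. We determine how far this can be improved by changing the penalty.

We allow every deterministic rule that deletes subtrees with no advantage and sees only the depth of a node, its class totals, and the shape and training error of its subtree. The given tree tests boolean variables and may depend arbitrarily on the sample. We prove that such a rule can guarantee excess error $\ell^a s^b/\sqrt m$, up to logarithmic factors, if and only if $b\ge 1/2$ and $2b(a+b)\ge1$. In particular, the best bound in terms of size alone has exponent $1/\sqrt2$. If the guarantee must hold against all prunings at once, the conditions become $b\ge1/2$ and $a+b\ge1$. The rules that match the lower bounds are new and run in linear time.

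**Keywords:** Decision Trees, Pruning, Lower Bounds, Model Selection, Index of Resolvability

## 1 Introduction

We study the pruning of a decision tree $T$ using the same sample $S$ from which it may have been grown. A familiar method visits the nodes from the bottom up, and keeps a subtree only if the training errors it saves outweigh a penalty for its complexity. Kearns and Mansour [6] gave a penalty for which this method has excess error $\tilde O(\ell\sqrt{s/m})$. Here $m=|S|$, and $s$ and $\ell$ are the size and depth of the optimal pruning. They also observed that structural risk minimization over whole prunings, whose rate is $\tilde O(\sqrt{s/m})$, can be carried out by a slower dynamic program [2]. Could a better penalty, perhaps based on a finer measure of complexity than size, close this gap?

Our main result (Theorem 6) shows that none can, and finds exactly how much of the gap can be closed. We consider all deterministic rules that decide from the depth of a node, its numbers of positive and negative examples, and the entire shape and training error of its current subtree. We require only that a subtree that saves no errors be deleted. Up to logarithmic factors, some such rule guarantees excess error $\ell^as^b/\sqrt m$ if and only if

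$$b\ge \tfrac12\qquad\text{and}\qquad 2b(a+b)\ge1 .$$

At one end of the boundary, the factor $\ell$ of [6] can be reduced to $\sqrt\ell$ and no further. At the other end, the best exponent for a bound in terms of size alone is $1/\sqrt2$. The corresponding exponent is $3/2$ for the rule of [6], and $1/2$ for structural risk minimization. Our matching penalties *decrease* with the depth of the node, whereas that of [6] increases.

Kearns and Mansour also state a guarantee against all prunings at once, in the style of the index of resolvability of Barron and Cover [1]. It charges each pruning for an "effective size" that grows with the pruning's own excess error. Our second result (Theorem 7) determines what the same class of rules can do with the true size. The bound $\sqrt{\ell s/m}$ is still achievable up to logarithmic factors, but the best exponent for size alone is now $1$.

The rules we cover include those of [6] and Mansour [8], and CART's cost-complexity pruning [3] with a price per leaf fixed in advance. They also include any nonnegative penalty built from the VC dimension or growth function of a tree shape, quantities studied by Leboeuf, LeBlanc and Marchand [7]. They do not include methods that examine how the sample is divided *inside* a subtree. Examples of those are the pruning of C4.5 [10] and the sample-dependent penalties of Mansour and McAllester [9] and Scott and Nowak [11].

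Earlier negative results that we know of concern particular procedures. Elomaa and Kääriäinen [4] analyze how reduced error pruning treats pure noise. Xu, Cai and Tan [12] show that stopping by minimum leaf size cannot adapt to local smoothness in regression. We know of no earlier lower bound that holds for all penalties. Our hard instances use $m^4$ variables and use fully the freedom, granted in [6], for $T$ to be any function of $S$. We make no claim that a greedy heuristic would grow these trees.

## 2 Framework and Preliminaries

We use the boolean setting of [6]. There is an unknown distribution $P$ on $\{0,1\}^n$ and an unknown boolean target $f$. The sample $S$ consists of $m$ independent labeled examples, and $T=T(S)$ is any tree whose nodes test single variables. We write $\epsilon(R)$ and $\hat\epsilon(R)$ for the generalization and training errors of a tree $R$.

The *size* $s(R)$ is the number of leaves. The root has depth $1$, node $v$ has depth $\ell_v$, and $\ell(R)$ is the largest depth. Thus $1\le\ell(R)\le s(R)$. A *pruning* of $T$ is obtained by replacing some subtrees by leaves and labeling the leaves in any way. We let $T_{opt}$ be a smallest pruning of least generalization error.

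The *counts* $(m_v^0,m_v^1)$ of a node $v$ are the numbers of examples of each label that reach it, and $m_v=m_v^0+m_v^1$. A bottom-up pass gives every leaf its majority label, with ties going to $0$, and then visits each internal node after its descendants. Let $T_v^*$ be the subtree at $v$ when $v$ is visited, and let $s_v$ be its size. The pass either keeps $T_v^*$ or replaces it by a majority leaf. The final tree is $T^*$.

The *gain* $G_v$ is the number of training errors that this replacement would add. If $u'$ and $u''$ denote the children of $u$, then

$$G_v=\sum_{u\text{ internal in }T_v^*}\Big(\min_y m_u^y-\min_y m_{u'}^y-\min_y m_{u''}^y\Big),\tag{1}$$

and every term is nonnegative.

The *shape* of a tree is the tree with its leaf labels retained and its variable names erased. The *view* at $v$ is

$$\big(\ell_v,\ \text{shape of }T_v^*,\ m_v^0,\ m_v^1,\ G_v\big).$$

A *rule* specifies, for each $m$, $n$ and confidence parameter $\delta$, a function from views to $\{\text{keep},\text{prune}\}$ that prunes whenever $G_v=0$. We assume no monotonicity or efficiency. The test of [6] prunes when $G_v\le m_v\alpha$, and it is a rule for any nonnegative function $\alpha$ of the view.

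Let $a,b\ge0$. A rule *attains* $(a,b)$ if there is a constant $C$ such that for all $m$, $n$, $\delta\le1/2$, $P$, $f$ and $T(\cdot)$, with probability at least $1-\delta$,

$$\epsilon(T^*)-\epsilon(T')\le C\log^C(2mn/\delta)\,\frac{\ell(T')^a\,s(T')^b}{\sqrt m}\tag{2}$$

holds for $T'=T_{opt}$. It attains $(a,b)$ *against all prunings* if, with that probability, (2) holds for all prunings $T'$ simultaneously.

Both of our upper bounds use the following accounting. Fix a pruning $T'$. Call a leaf $u$ of $T'$ a *survivor* if it is internal in $T$ and the rule keeps $T_u^*$. Let $V$ be the set of internal nodes of $T'$ at which the rule prunes. We may suppose that the internal nodes of $T'$ are visited last. Just before they are visited, the current tree is $T'$ with majority labels and with $T_u^*$ attached at each survivor. Hence

$$m\hat\epsilon(T^*)\le m\hat\epsilon(T')-\sum_{u\text{ a survivor}}G_u+\sum_{v\in V}G_v.\tag{3}$$

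## 3 Description of the Pruning Rules

Let $L=\ln(96n/\delta)$ and $\Lambda=\ln(96mn/\delta)$. Our first rule has a parameter $c\in[1/\sqrt2,1]$. It prunes at $v$ if and only if $G_v\le\tau_v(s_v)$, where

$$\tau_v(j)=2\sqrt L\,\min\Big\{\sqrt{m_v\,j},\ \ \frac{j\sqrt m}{\ell_v^{\,c}}\Big\}.\tag{4}$$

The first term is essentially the penalty of [6] without its charge for the path. The second is CART's linear penalty, at a price that falls with depth. This rule will sometimes keep pure noise. It can afford to do so below a deep leaf of $T_{opt}$, because a deep $T_{opt}$ is also large.

Our second rule ignores the size of the subtree altogether. Let $\omega(d)$ be the largest power of two dividing $d$. The rule prunes at $v$ if and only if

$$G_v\le K\sqrt{m_v\,\omega(\ell_v)},\qquad K=C_0\Lambda^{5/2},\tag{5}$$

where $C_0$ is a sufficiently large absolute constant. Given the counts, both rules take time linear in the size of $T$.

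Here is the intuition for the exponent $1/\sqrt2$. Suppose a rule meets $k$ splits of pure noise at depth about $D$, below a useful path. If it keeps them, it loses about $\sqrt{k/m}$ against an optimal pruning of size about $D$. If it prunes some of them, we can reproduce the view on which it pruned using a subtree whose gain is real. Once that subtree is deleted, the rule has no record of it, and the same examples can be used to deceive it again a little higher up. After nearly $D$ repetitions it has lost about $D\sqrt{k/m}$, against an optimal pruning of size at most about $kD$. At $k=D^{\sqrt2}$, both losses are about $s^{1/\sqrt2}/\sqrt m$.

Since a rule is an arbitrary function, views must be reproduced *exactly*. This requires control of the sample counts, and a proof that the rule cannot disturb the imitation before it reaches the root of it. Section 4 supplies these tools, and Sections 5 and 6 apply them.

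## 4 Uniform Convergence and Prescribed Samples

We begin with a joint form of the local uniform convergence of [6], in which many nodes share the cost of describing their paths.

**Lemma 1** *With probability at least $1-2\delta/3$, the following hold for every tree $R$.*

*(i) $|\epsilon(R)-\hat\epsilon(R)|\le\sqrt{s(R)L/m}$.*

*(ii) Let $U$ be a set of internal nodes of $R$, none below another. Suppose each $u\in U$ has a label $y_u$ such that replacing its subtree $R_u$ by the leaf $y_u$ does not increase $\epsilon$, but adds more than $2\sqrt{Lm_us(R_u)}$ training errors. Then $\sum_{u\in U}s(R_u)<s(R)/2$.*

**Proof:** There are at most $(8n)^r$ trees of size $r$, and at most $(24n)^r$ choices of such a tree together with $U$ and the labels $y_u$. By Hoeffding's inequality, a fixed tree violates (i) with probability at most $2e^{-2rL}\le e^{-rL}$.

For (ii), fix a choice in which no replacement increases $\epsilon$ and $\sum_u s(R_u)\ge r/2$. Condition on which node of $U$, if any, each example reaches. The numbers of added errors are then independent. The one at $u$ is a sum of $m_u$ independent variables in $[-1,1]$ with nonpositive mean, so it exceeds its threshold with probability at most $e^{-2Ls(R_u)}$. All do so with probability at most $e^{-rL}$.

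Each part therefore fails with probability at most $\sum_{r\ge1}(\delta/4)^r\le\delta/3$. □

We now turn to the tools for the lower bounds. A *blueprint* $B$ is a binary tree in which every node has nonnegative integer counts $(m_v^0,m_v^1)$ and nonnegative real *weights* $(w_v^0,w_v^1)$. At an internal node, each of these is the sum of its values at the children. We require that counts equal weights at the root, and that

$$(m_v^y-w_v^y)^2\le16\,w_v^y\qquad\text{for all }v,y.\tag{6}$$

The counts will describe the sample, and the weights will be $m$ times the true probabilities. The blueprint is *honest* if counts equal weights everywhere. Its *mass* is the total count at the root.

For a pruning $B'$ of $B$, let $\mathrm{err}(B')$ be the total weight it misclassifies, and let $B_{opt}$ be a smallest minimizer of $\mathrm{err}$. We can *run a rule on $B$ at depth $d$* by declaring the root to have depth $d$. This gives a deterministic pruning $B^*$. In all such runs we take $n=m^4$ and $\delta=1/2$.

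**Lemma 2** *Let $m$ be a sufficiently large multiple of $8$. Let $B$ be a blueprint of mass at most $m/8$, run at a depth $d$ with $3\le d\le m-s(B)$. There are $P$, $f$ and $T(\cdot)$ for which the following holds with probability at least $0.9$. Every pruning $B'$ of $B$ corresponds to a pruning $T'$ of $T$ with $s(T')\le d+s(B')$, $\ell(T')\le d+\ell(B')$, and*

$$m\big(\epsilon(T^*)-\epsilon(T')\big)\ge\mathrm{err}(B^*)-\mathrm{err}(B').$$

*Moreover, $B_{opt}$ corresponds to $T_{opt}$.*

**Proof:** Place $B$ below a path $v_1,\dots,v_{d-1}$. The other child of $v_{d-1}$ is an honest *anchor* node, with two leaves of counts $(m/8,0)$ and $(0,m/8)$. The other children of $v_2,\dots,v_{d-2}$ are empty leaves. The other child of $v_1$ is a leaf of weights $(\rho,\rho)$, where $\rho\ge m/4$ makes the total weight $m$.

Let $f(x)=x_1$, and let $x_1=y$ with probability $w^y_{v_1}/m$. Give each internal node $v$ its own block of $m^3$ variables. Conditioned on $x_1=y$, all these variables are independent, and each one in the block of $v$ points to a child $v'$ with probability $w^y_{v'}/w^y_v$ (arbitrarily if $w_v^y=0$). Unused variables are constant. If every node tests a variable from its own block, a fresh example has label $y$ and reaches $v$ with probability $w_v^y/m$, whichever variables are chosen.

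By Chebyshev's inequality, with probability at least $15/16$ the two class totals of $S$ are within $2\sqrt m$ of their means. In that case, give the leaf child of $v_1$ the counts that make the totals agree with $S$. These are nonnegative and satisfy (6). We now grow $T$ from the top. At each node we choose a variable from its block that splits the examples into exactly the prescribed counts, if there is one.

To see that there is one, fix a node and a label. Let $N$ and $w$ be its count and weight, and let $N_i$ and $w_i$, for $i=0,1$, be those of its children. If $N=0$ there is nothing to arrange. Otherwise, since $N_0$ is a mode of the binomial distribution with parameters $N$ and $N_0/N$, a given variable splits the $N$ examples as required with probability at least $e^{-E}/(N+1)$, where

$$E=\sum_iN_i\ln\frac{N_i/N}{w_i/w}=\phi(N_0,w_0)+\phi(N_1,w_1)-\phi(N,w).$$

Here $\phi(N,w)=N\ln(N/w)-N+w$ and $\phi(0,0)=0$. Since $0\le\phi(N,w)\le(N-w)^2/w$, condition (6) gives $E\le32$.

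Thus each variable succeeds for both labels with probability at least $e^{-64}/(m+1)^2$. These trials are independent given the labels and the ancestors' blocks. The probability that some node finds no variable is at most $m\exp(-e^{-64}m^3/(m+1)^2)=o(1)$.

Suppose all counts are as prescribed. Let $T'$ consist of the path, the correctly labeled anchor, and $B'$. Then $m\epsilon(T')=\rho+\mathrm{err}(B')$. If the rule prunes at no $v_i$, then $m\epsilon(T^*)\ge\rho+\mathrm{err}(B^*)$. Otherwise it loses the anchor, and $m\epsilon(T^*)\ge\rho+m/8\ge\rho+\mathrm{err}(B^*)$. Finally, an optimal pruning must retain the anchor, so $B_{opt}$ corresponds to $T_{opt}$. □

Events of probability $0.9$ and $1/2$ must intersect. So if a rule attains $(a,b)$, there is a $Q=\log^{O(1)}m$ such that, for all $B$ and $d$ as in Lemma 2,

$$\mathrm{err}(B^*)-\mathrm{err}(B')\le Q\sqrt m\,(d+\ell(B'))^a\,(d+s(B'))^b\tag{7}$$

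when $B'=B_{opt}$. If it attains $(a,b)$ against all prunings, then (7) holds for every $B'$. In an honest blueprint, $\mathrm{err}$ is the number of training errors, and (7) for $B_{opt}$ gives

$$\sum_{v\text{ pruned}}G_v\le Q\sqrt m\,(d+\ell(B))^a\,(d+s(B))^b.\tag{8}$$

As a first example, consider the rule of [6], which prunes whenever $G_v\le\sqrt{\ell_vm_v}$. Let $m=16D^5$. Take an honest path of $D$ internal nodes, each with a side leaf of counts $(0,D^3)$, ending in a leaf of counts $(D^5,0)$. Run at depth $D$, the rule prunes every node, and the gains total $D^4=D^{3/2}\sqrt m/4$. By (8), this rule attains $(a,b)$ only if $a+b\ge3/2$. So the factor $\ell$ in [6] cannot be reduced to a smaller power without changing the rule.

For general rules we need a common choice of scales. Fix $a\ge0$, $0\le b<1$ and $\kappa>0$, and fix an integer $A\ge2$ with

$$A(1-b)>a+\kappa(b+1/2).\tag{9}$$

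Let $D\to\infty$ through powers of two, and set

$$h=\lceil\kappa\log_2D\rceil,\qquad k=2^h,\qquad g=D^A,\qquad m=32kg^2.\tag{10}$$

Then $Q=D^{o(1)}$ and $kg=\sqrt{km/32}$.

To *join* $2^j$ copies of a blueprint is to place them at the leaves of a complete binary tree. When the join is run at depth $d-j$, each copy is treated as it would be if run alone at depth $d$.

Call a view $(d,\Sigma,m^0,m^1,G)$ *regular* if every internal node of $\Sigma$ has leaves of both labels below it, and

$$d\ge D,\qquad d+\ell(\Sigma)\le5D,\qquad m^0\ge m^1\ge G,\qquad s(\Sigma)\,g/8\le G\le2kg.$$

Given a regular view, choose any $0$-leaf of $\Sigma$ and call it the *socket*. The subtree at its sibling contains a $1$-leaf; choose one and call it the *bait*. The *imitation* of the view is the honest blueprint of shape $\Sigma$ with the following counts.

- Every other $0$-leaf has counts $(g/32,0)$. Let $\nu$ be their total.
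- Every other $1$-leaf has counts $(0,g/32)$.
- The bait has counts $(0,G')$, where $G'$ makes the $1$-leaves total $G$.
- The socket has counts $(m^0-\nu,\ m^1-G)$.

By regularity,

$$\nu+(G-G')\le s(\Sigma)\,g/32\le G/4.\tag{11}$$

So the majority labels of the leaves are those of $\Sigma$. The root has counts $(m^0,m^1)$, and the intact tree makes $m^1-G$ errors, so its gain is $G$.

**Lemma 3** *Suppose a rule attains $(a,b)$ with $b<1$. For all sufficiently large $D$, if the rule prunes on a regular view of depth $d$, then when run on an imitation of that view at depth $d$, it prunes at an ancestor of the socket.*

**Proof:** We first show that it prunes nowhere else. Otherwise, let $v$ be a lowest pruned node that is not an ancestor of the socket. Its subtree is intact when $v$ is visited. This subtree has size at most $16k$ and mass at most $5G/4\le4kg$. Its gain is at least $g/32$, since its leaves are pure and both labels occur.

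Join $g$ copies of this subtree. The mass is at most $4kg^2=m/8$. Run the join at depth $\ell_v-\log_2g\ge3$. Every copy is pruned, so (8) gives

$$g^2/32\le Q\sqrt{32k}\;g\,(5D)^a(17kg)^b.$$

Hence $g^{1-b}\le D^{a+\kappa(b+1/2)+o(1)}$, which contradicts (9).

So either the rule prunes at an ancestor of the socket below the root, or it reaches the root with the imitation intact. In the second case it sees the given view, and prunes. □

We call the subtree of the imitation at the lowest pruned ancestor of the socket a *trap*. A trap contains the socket and the bait, and at its original depth the rule collapses it to a leaf.

It remains to force the rule to prune on some regular view. For an integer $\mu\ge g^2/2$, a *noise pair* consists of two leaves, each of weights $(\mu+g,\mu)$, with counts $(\mu+3g,\mu)$ and $(\mu-g,\mu)$. They satisfy (6), and their total counts equal their total weights. Their majority labels are $0$ and $1$. Compared with labeling both $0$, this saves $g$ training errors but increases $\mathrm{err}$ by $g$.

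## 5 Analysis Against the Optimal Pruning

We prove the lower bound first, and then show that rule (4) meets it.

**Lemma 4** *If a rule attains $(a,b)$, then $b\ge1/2$ and $2b(a+b)\ge1$.*

**Proof:** We may assume $b<1$. Take any $\kappa>2(a+b)$ and use the scales (10).

For each multiple $t$ of $h+2$ in $[D,2D]$, let $\mu_t=g^2-tg$. Consider the complete binary tree with $2k$ leaves in which each pair of sibling leaves is a noise pair with parameter $\mu_t$, the $0$-leaf on the left. Its mass is at most $m/8$, and its optimal pruning is a single $0$-leaf. Run the rule on it at depth $t$. If nothing is pruned, (7) gives $kg\le Q\sqrt m\,(3D)^{a+b}$. This is false for large $D$, because $\kappa>2(a+b)$.

So there is a lowest pruned node, with some number $J\in\{1,2,4,\dots,k\}$ of noise pairs below it. Its view has depth $t+\log_2(k/J)$, a complete shape with $2J$ leaves, gain $G=Jg$, and counts $(2J\mu_t+2G,\ 2J\mu_t)$. This view is regular. There are $h+1$ possible values of $J$, so one value occurs for some $t_1<\dots<t_r$ with

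$$r\ge\lfloor D/(h+2)\rfloor/(h+1)=D^{1-o(1)}.$$

Imitate these $r$ views with the same choice of socket and bait, and let $Z_1,\dots,Z_r$ be the traps given by Lemma 3.

We now chain the traps together, keeping each at its original depth. The socket of $Z_i$ has depth $t_i+h+1$ and counts

$$\mathbf c_i=(2J\mu_{t_i}+2G-\nu,\ \ 2J\mu_{t_i}-G).$$

The root of $Z_i$ has depth at least $t_i$ and counts $\mathbf c_i+(\nu_i,\pi_i)$, where $0\le\nu_i\le G/4$ and $3G/4\le\pi_i\le G$ by (11). In particular, its majority label is $0$.

The root of $Z_{i+1}$ is strictly deeper than the socket of $Z_i$. The counts of that socket exceed those of that root by

$$(F-\nu_{i+1},\ F-\pi_{i+1}),\qquad\text{where }F=2G(t_{i+1}-t_i).$$

This vector is nonnegative and has majority $0$. Replace the socket of $Z_i$ by a path leading down to $Z_{i+1}$. Give one side leaf of the path this vector as its counts and weights, and leave the others empty. Doing so for all $i<r$ produces an honest blueprint, the *chain*.

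The rule collapses the whole chain, as we see by induction from the bottom. Once $Z_{i+1}$ has become a $0$-leaf, each node of the path above it has gain zero and is pruned. This restores the socket of $Z_i$ as a leaf with counts $\mathbf c_i$. The views in $Z_i$ are then the original ones, so $Z_i$ collapses too. At the end all $r$ baits are misclassified, so the pruned gains total at least $3rG/4$.

The chain has mass at most $Jm/(8k)$ and size at most $2Jr+3D\le5JD$. Join $k/J$ copies of it, and run the join so that the traps are at their original depths. By (8),

$$\tfrac34\,r\,kg\le Q\sqrt m\,(3D)^a(8kD)^b.$$

Comparing exponents of $D$ gives

$$1+\kappa/2\le a+b+b\kappa\qquad\text{for every }\kappa>2(a+b).$$

Letting $\kappa\to\infty$ gives $b\ge1/2$. Letting $\kappa$ decrease to $2(a+b)$ gives $2b(a+b)\ge1$. □

**Lemma 5** *Let $c\in[1/\sqrt2,1]$, $b=1/(2c)$ and $a=c-b$. Let $s=s(T_{opt})$ and $\ell=\ell(T_{opt})$. With probability at least $1-\delta$, rule (4) satisfies*

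$$\epsilon(T^*)-\epsilon(T_{opt})=O\big(\ell^as^b\sqrt{L/m}\big).$$

**Proof:** Assume the conclusions of Lemma 1, and take $T'=T_{opt}$ in (3). Since $1\le\ell\le s$ and $c\ge b\ge1/2$,

$$\max\{\sqrt s,\ \ell^c\}\le\ell^{c-1/2}\sqrt s\le\ell^as^b.\tag{12}$$

We first bound what survives below $T_{opt}$. Call a survivor $u$ *dense* if $s_u\ge(m_u/m)\ell_u^{2c}$, and *sparse* otherwise. The sparse survivors have total size at most $\ell^{2c}$. At a dense survivor the minimum in (4) is its first term, so $G_u>2\sqrt{Lm_us_u}$.

Let $\sigma$ be the total size of the dense survivors, and attach their subtrees to $T_{opt}$. Restoring any one of the original leaves does not increase $\epsilon$, by optimality, and adds at least $G_u$ training errors. Lemma 1(ii) gives $\sigma<(s+\sigma)/2$, so $\sigma<s$. Thus $s(T^*)\le2s+\ell^{2c}$. By (3), (12) and Lemma 1(i), it now suffices to show that

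$$\sum_{v\in V}\tau_v(s_v)=O\big(\ell^as^b\sqrt{Lm}\big).$$

For $v\in V$, consider the internal nodes of $T_v^*$. Let $t_v\ge1$ be the number of them that are internal in $T_{opt}$. Let $x_v$ be $2t_v$ plus the total size of the dense survivors among them. Let $x_v'$ and $q_v$ be the sums of $s_u$ and of $m_u/m$ over the sparse survivors among them. Then $s_v\le x_v+x'_v$. Each internal node is deleted at most once, so

$$\sum_{v\in V}t_v\le s,\qquad\sum_{v\in V}x_v\le3s,\qquad\sum_{v\in V}q_v\le1.$$

The function $\tau_v$ is nondecreasing and concave, and vanishes at zero. Hence $\tau_v(s_v)\le\tau_v(x_v)+\tau_v(x_v')$, and we bound the two sums separately.

Let $d_0=s^{1/(1+2c)}$ and $d_1=\min\{\ell,d_0\}$. The nodes of depth at most $d_1$ have $\sum m_v\le d_1m$. By the first term of (4) and Cauchy–Schwarz, they contribute at most $2\sqrt{3Lm\,d_1s}$ to $\sum\tau_v(x_v)$. Deeper nodes exist in $V$ only if $d_1=d_0$. By the second term of (4), they contribute at most $6\sqrt{Lm}\,s\,d_0^{-c}=6\sqrt{Lm\,d_1s}$. Since $(b-\frac12)(1+2c)=\frac12-a\ge0$, we have

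$$\sqrt{d_1s}\le\ell^ad_0^{1/2-a}\sqrt s=\ell^as^b,$$

as required.

For $\sum\tau_v(x_v')$, note that a survivor in $T_v^*$ has depth at most $\min\{\ell,\ell_v+t_v\}$. If $t_v\le\ell_v$, then $x_v'\le4q_v\ell_v^{2c}$, and the second term of (4) gives $\tau_v(x_v')\le8\sqrt{Lm}\,q_v\ell^c$. If $t_v>\ell_v$, then $x_v'\le2q_vt_v\ell^{2c-1}$, and the first term gives $\tau_v(x'_v)\le2\sqrt{2Lm\,q_vt_v}\;\ell^{c-1/2}$. By Cauchy–Schwarz the total is $O\big(\sqrt{Lm}\,(\ell^c+\ell^{c-1/2}\sqrt s)\big)$, and (12) completes the proof. □

As $c$ varies, Lemma 5 covers the arc $2b(a+b)=1$ from $(0,1/\sqrt2)$ to $(1/2,1/2)$. Every pair allowed by Lemma 4 is coordinatewise at least some point of this arc. We have proved our main theorem.

**Theorem 6** *Let $a,b\ge0$. Some rule, in the sense of Section 2, attains $(a,b)$ if and only if*

$$b\ge1/2\qquad\text{and}\qquad2b(a+b)\ge1.$$

*In particular, rule (4) with $c=1/\sqrt2$ satisfies, with probability at least $1-\delta$,*

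$$\epsilon(T^*)-\epsilon(T_{opt})=O\Big(s(T_{opt})^{1/\sqrt2}\sqrt{\log(2n/\delta)/m}\Big),$$

*and no rule achieves a smaller exponent, even with extra polylogarithmic factors.*

The lower bound allows the rule to see the whole shape of the subtree, while the upper bound uses only its size. So no finer measure of the complexity of a shape improves the exponents.

## 6 The Limits of Index of Resolvability Results

A comparison with $T_{opt}$ says little when $T_{opt}$ is huge and a small pruning $T'$ is almost as accurate. For this case Kearns and Mansour [6, Theorem 6] state a bound whose effective size contains the term $2m(\epsilon(T')-\epsilon(T_{opt}))$. Their bound therefore pays the square root of the excess error of $T'$. We show that this term can be avoided, and determine which exponents are then possible.

**Theorem 7** *Let $a,b\ge0$. Some rule, in the sense of Section 2, attains $(a,b)$ against all prunings if and only if $b\ge1/2$ and $a+b\ge1$. Rule (5) attains all these pairs: with probability at least $1-\delta$,*

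$$\epsilon(T^*)\le\min_{T'}\Big\{\epsilon(T')+O\Big(\Lambda^3\sqrt{\ell(T')\,s(T')/m}\Big)\Big\}.\tag{13}$$

Since $\ell(T')\le s(T')$, the bound (13) does imply all the stated pairs. The condition $b\ge1/2$ is necessary by Lemma 4. The next lemma gives the other condition.

**Lemma 8** *If a rule attains $(a,b)$ against all prunings, then $a+b\ge1$.*

**Proof:** We may assume $b<1$. Use (10) with $\kappa=2$, so that $k=D^2$ and $kg=D\sqrt{m/32}$. Let $H=Dg/2$.

Build a *comb* as follows. Start with an honest node whose two leaves have counts $(H,0)$ and $(0,H)$. Then add $2D$ new roots in succession, each with one new leaf. The new leaves form $D$ noise pairs with $\mu=g^2-g$, and in each pair the $0$-leaf is added first. At every node the counts differ from the weights by at most $2g$, and (6) holds. The comb has size $2D+2$ and mass at most $m/(8D)$.

Join $D$ combs and run the rule at depth $D$. If nothing is pruned, compare the result with a single $0$-leaf. In each comb the result is better by $H$ at the bottom and worse by $Dg$ on the noise pairs. So (7) gives $kg/2\le Q\sqrt m\,(D+1)^{a+b}$.

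Otherwise take a lowest pruned node, and let $J$ be the number of combs that its subtree meets. This is a power of two. The node has $m^0\ge m^1$, size at most $4JD$, and gain $G$ between $JH$ and $3JH$. All nodes have depth less than $4D$, and its view is regular. Its shape has a $0$-leaf within distance $\log_2J+2$ of the root. Choose this leaf as the socket, and let $Z$ be the trap given by Lemma 3. The rule collapses $Z$ to a leaf with some label $y$.

Let $Z'$ be the pruning of $Z$ whose internal nodes are the ancestors of the socket. Label the socket $0$, its sibling $1$, and all other leaves $y$. Then $s(Z')\le\log_2J+3\le3J$. If $y=0$, then $Z'$ improves on the collapsed leaf by at least $G'-\nu$. If $y=1$, it improves by at least $G-\nu$. By (11), both quantities are at least $3G/4$.

Join $D/J$ copies of $Z$, keeping them at their original depth. The mass is at most $m/8$. The join is honest, so any pruning above the copies can only increase $\mathrm{err}$. The join of the copies of $Z'$ has size at most $3D$, and beats the rule by at least $(D/J)\cdot\frac34JH=\frac38kg$. So in either case (7) gives

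$$\tfrac38\,kg\le Q\sqrt m\,(7D)^{a+b}.$$

Thus $D\le D^{a+b+o(1)}$, and $a+b\ge1$. □

To prove (13), we need a deviation bound under which leaves with few examples are cheap. This idea appears in Golea, Bartlett, Lee and Mason [5], and in [9, 11]. We give a version with no dependence on depth, by a routine chaining argument. Let $\Delta(R)=m(\epsilon(R)-\hat\epsilon(R))$, and let $\Phi(R)$ be the sum of $\sqrt{m_u}$ over the leaves $u$ of $R$.

**Lemma 9** *With probability at least $1-\delta$, the conclusions of Lemma 1 hold and every tree $R$ satisfies*

$$\Delta(R)\le O\big(\sqrt L\,\Phi(R)\log(2s(R))+L\,s(R)\big).$$

**Proof:** Suppose an event has probability $p$ and occurs $N$ times in the sample. By Bernstein's inequality, $|N-mp|\le\sqrt{2mpx}+2x/3$ except with probability $2e^{-x}$. This bound implies $|N-mp|=O(\sqrt{Nx}+x)$. Apply it with $x=2rL$ to the event that $R'$ errs and $R''$ does not, for every $r$ and every ordered pair of trees of size at most $r$. The failure probability is at most $\sum_r8(8n)^{2r}e^{-2rL}\le\delta/3$. Otherwise, any two such trees that disagree on at most $M$ examples satisfy

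$$|\Delta(R')-\Delta(R'')|=O\big(\sqrt{MrL}+rL\big).\tag{14}$$

Order the leaves of $R$ by decreasing $m_u$. Form $R_i$ by removing all subtrees that contain none of the first $2^i$ leaves, and splicing out the nodes left with one child. An input that reaches one of these leaves in $R$ reaches the same leaf in $R_i$.

Every later leaf has $\sqrt{m_u}\le\Phi(R)/2^i$, so the later leaves hold at most $\Phi(R)^2/2^i$ examples in all. The trees $R_i$ and $R_{i+1}$ agree on all other examples. By (14), their values of $\Delta$ differ by $O(\sqrt L\,\Phi(R)+2^iL)$. Sum this over $0\le i<\lceil\log_2s(R)\rceil$. Finally, $R_0$ is a single leaf, so $\Delta(R_0)\le\sqrt{Lm}\le\sqrt L\,\Phi(R)$. □

**Proof of (13):** Assume the conclusions of Lemma 9. Fix a pruning $T'$ of size $s'$ and depth $\ell'$. We may assume $s'\le m$, since otherwise the bound is trivial. Let $U$ be the set of leaves of $T'$ that are internal in $T^*$. These are survivors. Let $\Gamma=\sum_{u\in U}G_u\le m$.

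Since $\sum_{d\le\ell'}\omega(d)\le\ell'(1+\log_2\ell')$, rule (5) and Cauchy–Schwarz give

$$\sum_{v\in V}G_v\le K\sqrt{s'\,m\,\ell'(1+\log_2\ell')}.$$

So by (3),

$$m\hat\epsilon(T^*)\le m\hat\epsilon(T')-\Gamma+O\big(\Lambda^3\sqrt{\ell's'm}\big).\tag{15}$$

We show that $\Gamma$ pays for all the overfitting below $T'$.

Consider the internal nodes of $T^*$ at or below $U$. Each has positive gain, so $m_v\ge1$. Put $v$ in *class* $i$ if $2^i\le m_v<2^{i+1}$. At most one child of a node can share its class. So each class splits into maximal downward paths, which we call *runs*, and no run lies below another of the same class.

A run of $r$ nodes in class $i$ occupies $r$ consecutive depths, so it contains a node $v$ with $\omega(\ell_v)>r/2$. The rule kept this node, and therefore

$$2^i>m_v/2\ge G_v>K\sqrt{2^ir/2}.\tag{16}$$

Choose one such node from each run. By (1), the gains of the chosen nodes in any one class total at most $\Gamma$. There are at most $1+\log_2m$ classes, so

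$$W:=\sum_{\text{runs}}\sqrt{2^ir}\le3\Lambda\Gamma/K.$$

The nodes of a run have at most $2r$ children that are leaves, and these hold fewer than $2^{i+1}$ examples in all. They therefore contribute at most $2\sqrt{2^ir}$ to $\Phi(T^*)$. Their number is also at most $2\sqrt{2^ir}$, because (16) implies $r\le2^i$. The remaining leaves of $T^*$ are nodes of $T'$. There are at most $s'\le\sqrt{s'm}$ of them, and they contribute at most $\sqrt{s'm}$ to $\Phi(T^*)$.

Thus both $\Phi(T^*)$ and $s(T^*)$ are at most $\sqrt{s'm}+2W$, which is at most $2m$ when $C_0\ge6$. By Lemma 9, there is an absolute constant $C_1\ge1$ with

$$\Delta(T^*)\le C_1\Lambda^{3/2}\big(\sqrt{s'm}+2W\big)\le C_1\Lambda^{3/2}\sqrt{s'm}+\Gamma,$$

provided $C_0\ge6C_1$. Adding this to (15) cancels $\Gamma$. Applying Lemma 1(i) to $T'$ then gives (13), and completes the proof of Theorem 7. □

Theorems 6 and 7 separate the two kinds of guarantee considered in [6]. For bounds proportional to $\sqrt s$, both cost a factor $\sqrt\ell$. For bounds in terms of size alone, the optimal exponent is $1/\sqrt2$ against the best pruning and $1$ against all prunings. Our lower bounds rely on the rule giving the same answer whenever it sees the same view, and we leave open whether randomized rules can do better.

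## References

[1] A. R. Barron and T. M. Cover. Minimum Complexity Density Estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[2] M. Bohanec and I. Bratko. Trading Accuracy for Simplicity in Decision Trees. *Machine Learning*, 15:223–250, 1994.

[3] L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[4] T. Elomaa and M. Kääriäinen. An Analysis of Reduced Error Pruning. *Journal of Artificial Intelligence Research*, 15:163–187, 2001.

[5] M. Golea, P. L. Bartlett, W. S. Lee and L. Mason. Generalization in Decision Trees and DNF: Does Size Matter? *Advances in Neural Information Processing Systems 10*, 1998.

[6] M. Kearns and Y. Mansour. A Fast, Bottom-Up Decision Tree Pruning Algorithm with Near-Optimal Generalization. *Proceedings of the Fifteenth International Conference on Machine Learning*, 1998.

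[7] J.-S. Leboeuf, F. LeBlanc and M. Marchand. Generalization Properties of Decision Trees on Real-valued and Categorical Features. arXiv:2210.10781, 2022.

[8] Y. Mansour. Pessimistic Decision Tree Pruning Based on Tree Size. *Proceedings of the Fourteenth International Conference on Machine Learning*, pages 195–201, 1997.

[9] Y. Mansour and D. McAllester. Generalization Bounds for Decision Trees. *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, 2000.

[10] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[11] C. Scott and R. Nowak. Minimax-Optimal Classification with Dyadic Decision Trees. *IEEE Transactions on Information Theory*, 52(4):1335–1353, 2006.

[12] Z. Xu, Y. Cai and Y. S. Tan. On Stopping Rules and Spatial Adaptation for CART. arXiv:2608.15649, 2026.
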